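# On the Quality of Local Solutions in Total Approximation

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $A\mathbf x\approx\mathbf b$ be a system of $m$ equations in $n<m$ unknowns, in which both $A$ and $\mathbf b$ contain errors. The total $l_p$ approximation problem asks for the perturbation of $Z=[A\,\vdots\,\mathbf b]$ of least elementwise $l_p$ norm which makes the system consistent. It reduces to the case $l=0$, $1/p+1/q=1$ of the problem

$$\text{minimize } \|Z\mathbf v\|_p \text{ subject to } \|\mathbf v_2\|_q=1. \tag{1.1}$$

Here $1<p,q<\infty$, the matrix $Z$ is taken to have rank $n+1$, and $\mathbf v_2$ consists of the last $n+1-l$ components of $\mathbf v$, the first $l$ columns of $Z$ being exact. The choice $q=2$ gives orthogonal $l_p$ approximation.

If there are several right-hand sides (see [11] for $p=2$), then $Z=[A\,\vdots\,B]$ has $N>n$ columns, and the total $l_p$ problem becomes

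$$\text{minimize } \|Z-X\|_p \text{ subject to } \operatorname{rank}X\le n. \tag{1.2}$$

The matrix $X$ defines a consistent system whenever its first $n$ columns are independent. All matrix norms in this paper are elementwise.

Neither problem is convex. Watson [12] analyzed a class of algorithms for (1.1), originating with Späth [10]. He gave conditions for local convergence to a local solution, and for $p\le2$ he gave conditions under which limit points are stationary. These results leave open how good the resulting fit is. The purpose here is to find how far they can be strengthened to include such a guarantee.

Let $\Gamma(p,q)$ be the supremum, over all $m,n,l$ and $Z$, of the ratio of the value of a local solution of (1.1) to the minimum value. Let $\Gamma_*(p)$ be the corresponding supremum for (1.2), over all $m,n,N$ and $Z$, with the conventions $0/0=1$ and $c/0=\infty$ for $c>0$. It will be shown that

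$$\Gamma(p,q)=\begin{cases}\sqrt{(p-1)/(q-1)}, & q\le 2\le p,\\ \infty, & \text{otherwise.}\end{cases} \tag{1.3}$$

For the total $l_p$ problem with one right-hand side and $p\ge2$, the exact factor is therefore $p-1$.

With several right-hand sides the answer is different. For $2<p<p_0=2.818\ldots$ there is still a finite factor, independent of the dimensions and of the rank, but it is at least $(p-1)/(3-p)$. For $p\ge3$ there is no finite factor, and for every $p>3$ even an exactly consistent system can have a strict local solution with non-zero residual. Whether $\Gamma_*(p)$ is finite for $p_0\le p<3$ is not decided.

It is classical that local solutions are global in the least-squares case (see [1]), and it is known that there can be many local solutions when $p<2=q$ [7]. For $q=2$, $l=0$ and $p\ge2$, convex programming and rounding give a factor equal to the $L_p$ norm of a standard normal variable [5]. This is smaller than $\sqrt{p-1}$ when $p>2$, but it is not a statement about local solutions. For (1.2) with $p>2$ and arbitrary rank, the relative error guarantees known to the author either grow with the rank or require time exponential in it [2, 13]. Local solutions of rank-constrained problems are studied in [6, 14] under restricted convexity and smoothness conditions in the Frobenius norm, which the $l_p$ objective does not satisfy uniformly.

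Section 2 recalls what is needed from [12]. In Section 3, (1.3) is proved, with examples to which the algorithms converge. Section 4 contains the examples for (1.2), and Section 5 the upper bounds.

## 2. STATIONARY POINTS AND THE ALGORITHMS

Write $F(\mathbf v)=\|Z\mathbf v\|_p^p$ and, where the powers exist,

$$J(\mathbf v)=Z^{\mathrm T}\operatorname{diag}\{|(Z\mathbf v)_i|^{p-2}\}Z,\qquad C(\mathbf v)=\operatorname{diag}\{0,\ldots,0,|v_{l+1}|^{q-2},\ldots,|v_{n+1}|^{q-2}\}.$$

A feasible $\mathbf v$ is a stationary point of (1.1) if

$$J(\mathbf v)\mathbf v=F(\mathbf v)\,C(\mathbf v)\mathbf v. \tag{2.1}$$

For a positive integer $k$, the iteration of [12] is

$$\mathbf d^{(i)}=\big[J(\mathbf v^{(i)})^{-1}C(\mathbf v^{(i)})\big]^k\mathbf v^{(i)},\qquad \mathbf v^{(i+1)}=\mathbf d^{(i)}/\|\mathbf d_2^{(i)}\|_q. \tag{2.2}$$

At a stationary point with $J$ non-singular, $\mathbf v$ is an eigenvector of $FJ^{-1}C$ with eigenvalue 1. Denote the other eigenvalues by $w_1,\ldots,w_n$. By Theorems 2 and 3 of [12], if

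$$0<\big(p-1-(q-1)w_i\big)\big(1+w_i+\cdots+w_i^{k-1}\big)<2,\qquad i=1,\ldots,n, \tag{2.3}$$

then $\mathbf v$ is a local solution and (2.2) converges locally to it. Condition (2.3) is a rearrangement of (3.8) of [12]. It will be used only where no component of $\mathbf v$ or $Z\mathbf v$ is zero. By Theorem 4 of [12], if $p\le2$ and $k=1$, then $F$ does not increase along any sequence defined by (2.2).

Suppose that $N=n+1$, that $Z$ has full rank, and that $l=0$ and $1/p+1/q=1$. Then the local solutions of (1.1) and (1.2) correspond. Indeed, by Hölder's inequality, the matrix nearest to $Z$ which annihilates a feasible $\mathbf v$ is

$$X(\mathbf v)=Z-Z\mathbf v\mathbf g^{\mathrm T},\qquad g_j=|v_j|^{q-1}\operatorname{sgn}v_j,$$

and its distance from $Z$ is $\|Z\mathbf v\|_p$. It has rank $n$, so nearby matrices of rank $n$ have a null vector near $\mathbf v$. Thus $X(\mathbf v)$ is a local solution if $\mathbf v$ is. Conversely, a local solution of (1.2) with feasible null vector $\mathbf v$ equals $X(\mathbf v)$ by strict convexity, and $\mathbf v$ is then a local solution of (1.1) by continuity of $X(\cdot)$.

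## 3. ANALYSIS FOR ONE RIGHT-HAND SIDE

The numbers $w_i$, which govern local convergence, also control the ratio to the minimum value.

LEMMA 1. *Let $q\le2\le p$, and let $\mathbf v$ be feasible for (1.1), with $C(\mathbf v)$ defined. Suppose that*

$$F(\mathbf v)\,\mathbf d^{\mathrm T}C(\mathbf v)\mathbf d\le w\,\mathbf d^{\mathrm T}J(\mathbf v)\mathbf d\qquad\text{for all }\mathbf d. \tag{3.1}$$

*Then $\|Z\mathbf v\|_p\le\sqrt w\,\|Z\mathbf d\|_p$ for every feasible $\mathbf d$.*

*Proof.* Hölder's inequality gives $\mathbf d^{\mathrm T}J\mathbf d\le\|Z\mathbf v\|_p^{p-2}\|Z\mathbf d\|_p^2$, and also

$$1=\sum_{j>l}\big(|v_j|^{q-2}d_j^2\big)^{q/2}|v_j|^{q(2-q)/2}\le(\mathbf d^{\mathrm T}C\mathbf d)^{q/2}.$$

Substitute these in (3.1). ∎

In particular, when $q\le2\le p$, a stationary point at which the $w_i$ are defined and at most 1 is a global solution.

THEOREM 1. *Formula (1.3) holds for $1<p,q<\infty$. For each fixed $k$, the supremum is unchanged if it is taken only over $2\times2$ matrices with $l=0$, and over local solutions to which (2.2) converges locally.*

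*Proof.* Let $q\le2\le p$, and let $\mathbf v$ be a local solution. By homogeneity, the function

$$\Phi(\mathbf u)=\|Z\mathbf u\|_p^p-F(\mathbf v)\|\mathbf u_2\|_q^p$$

has an unconstrained local minimum, equal to zero, at $\mathbf v$. Its first term is twice continuously differentiable. If $q<2$ and $v_j=0$ for some $j>l$, then changing $v_j$ to $t$ gives

$$\Phi=-(p/q)F(\mathbf v)|t|^q+o(|t|^q),$$

which is impossible. Hence $C(\mathbf v)$ is defined, and $\Phi$ is twice differentiable at $\mathbf v$. The second-order necessary condition gives

$$(q-1)F\,\mathbf d^{\mathrm T}C\mathbf d\le(p-1)\,\mathbf d^{\mathrm T}J\mathbf d\qquad\text{whenever }\mathbf d^{\mathrm T}C\mathbf v=0.$$

Every vector is the sum of such a $\mathbf d$ and a multiple of $\mathbf v$. By (2.1), these two parts are orthogonal with respect to both $J$ and $C$, and $\mathbf v^{\mathrm T}J\mathbf v=F\,\mathbf v^{\mathrm T}C\mathbf v$. Thus (3.1) holds with $w=(p-1)/(q-1)\ge1$, and Lemma 1 gives the upper bound.

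For the examples, let $p$ and $q$ be arbitrary. Take positive numbers with $\alpha^q+\beta^q=1$ and $\gamma^p+\delta^p=1$, and put

$$\mathbf v=\begin{bmatrix}\alpha\\ \beta\end{bmatrix},\quad \mathbf d=\begin{bmatrix}-\beta^{q-1}\\ \alpha^{q-1}\end{bmatrix},\quad \mathbf r=\begin{bmatrix}\gamma\\ \delta\end{bmatrix},\quad \mathbf e=\begin{bmatrix}-\delta^{p-1}\\ \gamma^{p-1}\end{bmatrix}.$$

Given $w>0$, define the non-singular matrix $Z$ by

$$Z\mathbf v=\mathbf r,\qquad Z\mathbf d=c\,\mathbf e,\qquad c=w^{-1/2}(\alpha\beta)^{(q-2)/2}(\gamma\delta)^{(2-p)/2}.$$

With $J$ and $C$ evaluated at $\mathbf v$, direct calculation gives

$$F(\mathbf v)=\mathbf v^{\mathrm T}J\mathbf v=\mathbf v^{\mathrm T}C\mathbf v=1,\qquad \mathbf d^{\mathrm T}J\mathbf v=\mathbf d^{\mathrm T}C\mathbf v=0,$$

$$\mathbf d^{\mathrm T}C\mathbf d=(\alpha\beta)^{q-2},\qquad \mathbf d^{\mathrm T}J\mathbf d=c^2(\gamma\delta)^{p-2}.$$

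So $\mathbf v$ is stationary and $w_1=w$. Condition (2.3) holds for all $w$ slightly below $(p-1)/(q-1)$. The ratio of $\|Z\mathbf v\|_p$ to the minimum value is at least

$$\|\mathbf d\|_q/(c\|\mathbf e\|_p). \tag{3.2}$$

If $\alpha=\beta$ and $\gamma=\delta$, then (3.2) equals $\sqrt w$, so the upper bound is sharp. If $q>2$, let $\beta\to0$ with $w,\gamma,\delta$ fixed. If $p<2$, let $\delta\to0$ with $w,\alpha,\beta$ fixed. In either case $c\to0$, while $\|\mathbf d\|_q$ and $\|\mathbf e\|_p$ have positive finite limits. Hence (3.2) is unbounded. ∎

When $\alpha=\beta$ and $\gamma=\delta$, the matrix $Z$ is a multiple of the operator in Bonami's two-point inequality [4], where the same ratio of exponents occurs.

Theorem 1 leaves open the possibility that poor local solutions are seldom reached. The next example rules this out in a range covered by the global convergence theorem of [12]. The range includes the total and orthogonal $l_p$ problems with $p<2$.

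THEOREM 2. *Let $1<p<2\le q<\infty$, $l=0$, $k=1$ and $0<c<1$, and let*

$$Z=\begin{bmatrix}M&1&0\\-M&1&0\\0&0&c\end{bmatrix}.$$

*If the feasible vector $\mathbf v^{(0)}$ has no zero component, then for all sufficiently large $M$ the sequence (2.2) is defined, and every $\|Z\mathbf v^{(i)}\|_p$ is at least $1/c$ times the minimum value. Consequently, for any fixed distribution of starting vectors whose components are almost surely non-zero, this happens with probability tending to 1 as $M\to\infty$.*

*Proof.* The minimum value is at most $c$. Let $M\ge2$, and let $\mathbf v=(x,y,z)^{\mathrm T}$ satisfy

$$y>0,\qquad z\ne0,\qquad r_\pm:=y\pm Mx\ne0,\qquad |x|^{q-1}\le\tfrac12My^{q-1}. \tag{3.3}$$

After an overall change of sign if necessary, $\mathbf v^{(0)}$ satisfies (3.3) for large $M$. Let $(x',y',z')^{\mathrm T}=J^{-1}C\mathbf v$. Then

$$y'\pm Mx'=\tfrac12|r_\pm|^{2-p}\big(y^{q-1}\pm M^{-1}|x|^{q-1}\operatorname{sgn}x\big),\qquad |z'|=c^{-p}|z|^{q-p+1}.$$

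Both numbers $y'\pm Mx'$ are positive, so $M|x'|<y'$ and (3.3) is preserved. Also

$$y'\ge\tfrac18y^{q-1}(y+M|x|)^{2-p}.$$

The ratios $t=|z|/y$ and $t'=|z'|/y'$, which are unaffected by normalization, therefore satisfy

$$t'\le8c^{-p}\,t^{q-p+1}\,(1+M|x|/y)^{p-2}.$$

At the first step the last factor tends to zero as $M\to\infty$. So for large $M$ the first iterate has $t^{q-p}<c^p/16$, and $t$ is at least halved at every later step. Eventually $1=\|\mathbf v\|_q^q\le2y^q$, while $\|Z\mathbf v\|_p^p\ge2y^p$ by convexity. Thus

$$\|Z\mathbf v^{(i)}\|_p\ge2^{1/p-1/q}\ge1$$

for large $i$. Since $F$ does not increase, this holds for all $i$. ∎

## 4. LOWER BOUNDS FOR SEVERAL RIGHT-HAND SIDES

Theorem 1 gives $\Gamma_*(p)=\infty$ for $p<2$, so from now on $p>2$. Let $\langle\cdot,\cdot\rangle$ be the trace inner product, and let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. For a given $X$ put

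$$R=Z-X,\qquad Y_{ij}=|R_{ij}|^{p-2}R_{ij}.$$

Then, as $H\to0$,

$$\|R-H\|_p^p=\|R\|_p^p-p\langle Y,H\rangle+\tfrac12p(p-1)\sum_{i,j}|R_{ij}|^{p-2}H_{ij}^2+o(\|H\|_2^2). \tag{4.1}$$

Both the examples and the upper bounds use the following known consequence of the Eckart–Young theorem (compare [3]).

LEMMA 2. *Let $X$ have rank $n$, and let $Y$ be any non-zero matrix with $X^{\mathrm T}Y=0$ and $YX^{\mathrm T}=0$. Put $\rho=\sigma_1(Y)/\sigma_n(X)$. If $\operatorname{rank}(X+H)\le n$, then*

$$2\langle Y,H\rangle\le\rho\|H\|_2^2.$$

*Proof.* The matrix $X$ is obtained by truncating a singular value decomposition of $X+Y/\rho$ to its $n$ largest terms. Hence $\|Y/\rho-H\|_2^2\ge\|Y/\rho\|_2^2$. ∎

THEOREM 3. (i) *If $2<p<3$, then $\Gamma_*(p)\ge(p-1)/(3-p)$. Also $\Gamma_*(3)=\infty$.*

(ii) *If $p>3$, then for some $n$ there is a $2n\times2n$ matrix $Z$ of rank $n$ for which (1.2) has a strict local solution $X\ne Z$. The first $n$ columns of each of $Z$ and $X$ are independent. In particular, $\Gamma_*(p)=\infty$.*

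*Proof.* Let $N=2n$, where $N-1$ is a prime congruent to 1 modulo 4. There are arbitrarily large such $N$. Put $\mu=\sqrt{N-1}$. By Paley's construction [9], there is a symmetric $N\times N$ matrix $S$ with zero diagonal, with off-diagonal elements $\pm1$, and with $S^2=\mu^2I$. The matrices

$$\Pi_\pm=\tfrac12(I\pm S/\mu)$$

are complementary orthogonal projections of rank $n$. For $\lambda>0$ define

$$h=\mu^{1/(p-1)},\qquad X=\lambda\Pi_-,\qquad Z=X+S+hI.$$

Then $R=S+hI$, and so

$$Y=S+\mu I=2\mu\Pi_+.$$

Lemma 2 applies with $\rho=2\mu/\lambda$. Since every $|R_{ij}|\ge1$, it follows from (4.1) that

$$\|R-H\|_p^p-\|R\|_p^p\ge\tfrac12p\,(p-1-2\mu/\lambda)\|H\|_2^2+o(\|H\|_2^2)$$

whenever $\operatorname{rank}(X+H)\le n$. Thus $X$ is a strict local solution if

$$\lambda/\mu>2/(p-1). \tag{4.2}$$

On the other hand, $X^*=(\lambda+2h)\Pi_+$ has rank $n$, and

$$Z-X^*=\Big(1-\frac{\lambda+h}{\mu}\Big)S. \tag{4.3}$$

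Since $p>2$, $h/\mu\to0$ as $N\to\infty$.

Let $p\le3$, and take $\lambda=\tau\mu$ with $\tau>2/(p-1)\ge1$. As $\|R\|_p\ge\|S\|_p$, (4.3) gives

$$\Gamma_*(p)\ge(\tau-1+h/\mu)^{-1}.$$

Letting $N\to\infty$ and $\tau\downarrow2/(p-1)$ proves (i).

Let $p>3$, and take $\lambda=\mu-h$. Then (4.2) holds for large $N$, and $Z=X^*$ by (4.3). The automorphism $\mu\mapsto-\mu$ of the field $\mathbb Q(\mu)$ carries $\Pi_+$ to $\Pi_-$, so the same sets of columns are independent in both. A permutation of the columns completes the proof of (ii). ∎

For example, in (ii) one may take $N=30$ when $p=4$. When $p=6$ one may take $N=6$, which corresponds to three right-hand sides.

## 5. UPPER BOUNDS FOR SEVERAL RIGHT-HAND SIDES

Let $X\ne Z$ be a local solution of (1.2), and scale the data so that $\|R\|_p=1$. Then $X$ has rank exactly $n$. Otherwise any single element could be varied freely, which would force $Y=0$. Multiplying $X$ on either side by a matrix near the identity preserves the rank, so

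$$X^{\mathrm T}Y=0,\qquad YX^{\mathrm T}=0. \tag{5.1}$$

Ha, Liu and Barber [6] bound the ratio $\rho$ of Lemma 2 at a second-order stationary point by a smoothness constant in the Frobenius norm. A direct comparison of that norm with the $l_p$ norm would introduce factors depending on the dimensions. These are avoided here by scaling the rows and columns, in the spirit of Lewis's change of density [8]. The scaling has to serve for $X$ and $Y$ at the same time.

Let $\xi\in\mathbb R^m$ and $\zeta\in\mathbb R^N$ be positive vectors, each with sum 1. Put $P_{ij}=\xi_i\zeta_j$ and $\alpha=\frac12-\frac1p$. For any $m\times N$ matrix $H$ define

$$\tilde H_{ij}=P_{ij}^{\alpha}H_{ij},$$

and also define

$$\hat Y_{ij}=P_{ij}^{-\alpha}Y_{ij},\qquad f_{ij}=P_{ij}^{-2/p}R_{ij}^2.$$

The scaling preserves rank, and (5.1) holds for $\tilde X$ and $\hat Y$. Further,

$$\langle\hat Y,\tilde H\rangle=\langle Y,H\rangle,\qquad \|\tilde H\|_2\le\|H\|_p, \tag{5.2}$$

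by Hölder's inequality, and

$$\sum P_{ij}f_{ij}^{p/2}=1,\qquad \sum P_{ij}f_{ij}=\|\tilde R\|_2^2. \tag{5.3}$$

LEMMA 3. *For every $\delta>0$ there exist $\xi$, $\zeta$ and numbers $0\le\theta_{ij}\le2$, with $\sum P_{ij}\theta_{ij}=1$, such that*

$$\rho:=\frac{\sigma_1(\hat Y)}{\sigma_n(\tilde X)}\le(1+\delta)(p-1)\sum_{i,j}P_{ij}\theta_{ij}f_{ij}^{p/2-1}.$$

*Proof.* Let $\beta>0$, let $\nu$ be a positive even integer, and consider

$$\Psi(\xi,\zeta)=\frac1\nu\log\sum_s\sigma_s(\hat Y)^\nu+\frac1\nu\log\sum_{s\le n}\sigma_s(\tilde X)^{-\nu}-\frac{\alpha\beta}{m}\sum_i\log\xi_i-\frac{\alpha\beta}{N}\sum_j\log\zeta_j.$$

This is a smooth function of the positive vectors $\xi,\zeta$, because $\nu$ is even and the rank of $\tilde X$ is constant. When each vector has sum 1, we have $\sigma_1(\hat Y)\ge\sigma_1(Y)>0$ and $\sigma_n(\tilde X)\le\sigma_n(X)$. So $\Psi\to\infty$ as any component tends to zero, and $\Psi$ attains a minimum subject to the two sum constraints. Fix a minimizing pair.

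Fix singular value decompositions of $\hat Y$ and $\tilde X$, retaining only the non-zero singular values. Choose a singular triple $(\eta,\mathbf a,\mathbf b)$ of $\hat Y$ at random, with probability proportional to $\eta^\nu$. Independently, choose a singular triple $(\sigma,\mathbf u,\mathbf v)$ of $\tilde X$ with probability proportional to $\sigma^{-\nu}$. Here $\mathbf a,\mathbf u$ are left singular vectors and $\mathbf b,\mathbf v$ are right singular vectors, all of unit length. By (5.1), $\mathbf a\perp\mathbf u$ and $\mathbf b\perp\mathbf v$.

Increasing $\log\xi_i$ by $t$ multiplies row $i$ of $\hat Y$ by $e^{-\alpha t}$ and row $i$ of $\tilde X$ by $e^{\alpha t}$. The derivatives of the first two terms of $\Psi$ with respect to $\log\xi_i$ are therefore $-\alpha\,\mathbb Ea_i^2$ and $-\alpha\,\mathbb Eu_i^2$, where $\mathbb E$ denotes expectation. The columns are treated in the same way. The Lagrange conditions, with the multipliers found by summation, are

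$$\mathbb Ea_i^2+\mathbb Eu_i^2+\beta/m=(2+\beta)\xi_i,\qquad \mathbb Eb_j^2+\mathbb Ev_j^2+\beta/N=(2+\beta)\zeta_j. \tag{5.4}$$

Now replace the term $\sigma\mathbf u\mathbf v^{\mathrm T}$ of $\tilde X$ by $\sigma(\mathbf u+t\mathbf a/\sigma)(\mathbf v+t\mathbf b/\sigma)^{\mathrm T}$. This gives a feasible matrix $X+H$ with

$$\tilde H=t(\mathbf a\mathbf v^{\mathrm T}+\mathbf u\mathbf b^{\mathrm T})+t^2\mathbf a\mathbf b^{\mathrm T}/\sigma,\qquad \langle Y,H\rangle=t^2\eta/\sigma.$$

Since $X$ is a local solution and $|R_{ij}|^{p-2}P_{ij}^{-2\alpha}=f_{ij}^{p/2-1}$, letting $t\to0$ in (4.1) gives

$$\frac\eta\sigma\le\frac{p-1}{2}\sum_{i,j}f_{ij}^{p/2-1}(a_iv_j+u_ib_j)^2. \tag{5.5}$$

Put

$$\theta^0_{ij}=\frac{\mathbb E(a_iv_j+u_ib_j)^2}{2P_{ij}}.$$

Orthogonality gives $\sum P_{ij}\theta^0_{ij}=1$. By Minkowski's inequality and independence, followed by the Cauchy–Schwarz inequality and (5.4),

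$$\begin{aligned}\mathbb E(a_iv_j+u_ib_j)^2&\le\Big(\sqrt{\mathbb Ea_i^2\,\mathbb Ev_j^2}+\sqrt{\mathbb Eu_i^2\,\mathbb Eb_j^2}\Big)^2\\&\le(\mathbb Ea_i^2+\mathbb Eu_i^2)(\mathbb Eb_j^2+\mathbb Ev_j^2)\le(2+\beta)^2P_{ij}.\end{aligned}$$

Thus the numbers $\theta^0_{ij}/(1+\beta/2)^2$ lie in $[0,2]$, and their mean with weights $P_{ij}$ is less than 1. Increase them, within $[0,2]$, to numbers $\theta_{ij}$ with mean 1.

Finally, the inequality between power means gives

$$\mathbb E\eta=\frac{\sum_s\sigma_s(\hat Y)^{\nu+1}}{\sum_s\sigma_s(\hat Y)^\nu}\ge N^{-1/\nu}\sigma_1(\hat Y),$$

and in the same way $\mathbb E(1/\sigma)\ge N^{-1/\nu}/\sigma_n(\tilde X)$. Taking expectations in (5.5),

$$\rho\le N^{2/\nu}(1+\beta/2)^2(p-1)\sum_{i,j}P_{ij}\theta_{ij}f_{ij}^{p/2-1}.$$

The result follows on choosing $\nu$ large and $\beta$ small. ∎

Define

$$L=(p-1)\,2^{1-2/p},\qquad \Lambda=(p-1)\max_{0\le x\le1}\frac{1+x}{1+x^{p/2}}.$$

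Both increase with $p$ and equal 1 at $p=2$. The value $L=2$ is reached at $p=2.67\ldots$. Let $p_0$ be the value of $p$ at which $\Lambda=2$. Minimizing $2(1+x^{p/2})-(p-1)(1+x)$ over $x$ shows that $p_0$ is the root in $(2,3)$ of

$$\frac{3-p}{p-1}=\frac{p-2}{p}\Big(\frac{p-1}{p}\Big)^{2/(p-2)},$$

so that $p_0=2.818\ldots$.

THEOREM 4. (i) *If $2<p<p_0$, then*

$$\Gamma_*(p)\le\frac{\sqrt2+\sqrt L}{\sqrt2-\sqrt\Lambda}<\infty.$$

(ii) *If $p>2$ and $L<2$, then*

$$\Gamma_*(p)\le\frac{L\sqrt{p-1}}{2-L}.$$

*Proof.* Take $\xi,\zeta,\theta$ from Lemma 3. Both $P_{ij}\theta_{ij}$ and $P_{ij}(2-\theta_{ij})$ are non-negative weights with sum 1. Let

$$g_1=\Big(\sum P_{ij}\theta_{ij}f_{ij}^{p/2}\Big)^{2/p},\qquad g_2=\Big(\sum P_{ij}(2-\theta_{ij})f_{ij}^{p/2}\Big)^{2/p}.$$

By (5.3), $g_1^{p/2}+g_2^{p/2}=2$. The inequality between power means gives

$$\rho\le(1+\delta)(p-1)g_1^{p/2-1},\qquad \|\tilde R\|_2^2\le\tfrac12(g_1+g_2).$$

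In particular $g_1>0$. With $x=g_2/g_1$,

$$\tfrac12g_1^{p/2-1}(g_1+g_2)=\frac{1+x}{1+x^{p/2}},$$

and the right-hand side is at most 1 if $x\ge1$. Since also $g_1\le2^{2/p}$, it follows that

$$\rho\le(1+\delta)L,\qquad \rho\|\tilde R\|_2^2\le(1+\delta)\Lambda. \tag{5.6}$$

Let $X^*$ be a global solution. Put $R^*=Z-X^*$, $\varepsilon=\|R^*\|_p\le1$ and $t=\langle Y,R^*\rangle$. Then $\langle Y,R\rangle=1$, and $|t|\le\varepsilon$ by Hölder's inequality. Apply Lemma 2 to $\tilde X$, $\hat Y$ and $\tilde H$, where $H=X^*-X=R-R^*$. By (5.2),

$$2(1-t)\le\rho\|\tilde H\|_2^2. \tag{5.7}$$

For (i), use $\|\tilde H\|_2\le\|\tilde R\|_2+\varepsilon$ and (5.6) in (5.7), and let $\delta\to0$. This gives

$$\sqrt2\,(1-\varepsilon)\le\sqrt{2(1-\varepsilon)}\le\sqrt\Lambda+\varepsilon\sqrt L,$$

which rearranges to the stated bound on $1/\varepsilon$.

For (ii), Hölder's inequality shows that, away from the origin, the second derivative of the continuously differentiable function $\|\cdot\|_p^2$ in the direction $R^*$ is at most $2(p-1)\varepsilon^2$. Hence, with $\varepsilon'=\varepsilon\sqrt{p-1}$,

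$$\|\tilde H\|_2^2\le\|R-R^*\|_p^2\le1-2t+\varepsilon'^2.$$

Substitute this and (5.6) in (5.7), and let $\delta\to0$. Since $L\ge1$ and $|t|\le\varepsilon'$,

$$0\le L\varepsilon'^2+2(L-1)\varepsilon'+L-2=(\varepsilon'+1)(L\varepsilon'+L-2).$$

Thus $\varepsilon'\ge(2-L)/L$, as required. ∎

COROLLARY. *As $p\downarrow2$, $\Gamma_*(p)-1$ lies between two positive constant multiples of $p-2$.*

*Proof.* Combine Theorem 3(i) and Theorem 4(ii). ∎

For example, $1.22<\Gamma_*(2.1)<1.39$, whereas the exact factor for one right-hand side is $1.1$.

These bounds concern the values of local solutions, and no claim is made about the work needed to compute one. For (1.1) the best factor is now known for all $1<p,q<\infty$. For (1.2) the analysis is less complete: the exact value of $\Gamma_*(p)$ for $2<p<3$, and its finiteness for $p_0\le p<3$, remain open.
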